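# Stable and Unreachable Pareto Points of the Front Multi-Objective Projected Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Front Multi-Objective Projected Gradient (FMOPG) algorithm, the local search of the memetic method NSMA, accepts a step when the new point is sufficiently non-dominated by all earlier ones. Its limit points are known to be Pareto-stationary. We ask which Pareto points it can converge to. For strongly convex objectives, the answer depends on a curvature ratio $\kappa$ and on the backtracking factor $\delta$. Points with $\kappa<2$ are stable, with linear convergence nearby. Points with $\kappa>2/\delta$ at which one objective is flattest are not the limit of any infinite run. Both constants are optimal. With as many variables as objectives, the second threshold is $1+1/\delta$, and between the thresholds the local complexity at nondegenerate points is $\Theta(1/\varepsilon)$. Two global consequences follow. On a pair of spherical quadratics, doubling one objective sends almost every run into $0.02\%$ of the Pareto set. On three strongly convex quadratics, almost every run from an open set fails to converge and accumulates on a whole circle. Non-convergence persists under perturbation of the objectives.

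**Keywords:** Multi-objective optimization · Descent method · Front line search · Stability · Limit cycle

**MSC:** 90C29 · 90C30 · 65K05

## 1 Introduction

A multi-objective problem usually has a continuum of Pareto optimal solutions, which represent different trade-offs. Knowing that an algorithm approaches this continuum therefore tells only part of the story. One also wants to know which trade-offs the algorithm can deliver.

Classical descent methods [8] decrease every objective at each step, and they converge linearly on strongly convex problems [9]. On such problems, a run started near a Pareto point stays near it.

Front methods work with a list of points. The front line search of Cocchi et al. [3] only requires that the new point be sufficiently non-dominated by the list, much as in filter methods [7]. Lapucci and Mansueto [10] showed that the algorithm of [3] may fail to span the front. Their variant, and its generalization in [11], use the classical Armijo rule along common descent directions. Other relaxed acceptance rules are studied in [6, 13], and worst-case complexity bounds for list-based methods are given in [4, 11].

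The Non-dominated Sorting Memetic Algorithm (NSMA) of Lapucci, Mansueto and Schoen [12] combines NSGA-II [5] with a local search called FMOPG. This local search applies the front line search along a *single trajectory*, adding each iterate to the list. It is started from isolated members of the population in order to improve their regions of the front. It is proved in [12] that all its limit points are Pareto-stationary. We know of no published result saying whether it remains in the region where it starts, or whether it converges at all.

In this paper we answer both questions. To a regular Pareto point we attach two numbers $\kappa^-\le\kappa^+$, which compare the weighted mean curvature of the objectives with the smallest one. They have a common value $\kappa$ when the number $n$ of variables equals the number $m$ of objectives. The local results are as follows.

| Setting | Condition | Behavior near the point |
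|---|---|---|
| $n\ge m$ | $\kappa^+<2$ | stable, linear convergence |
| $n=m$, nondegenerate point | $2<\kappa<1+1/\delta$ | stable, complexity $\Theta(1/\varepsilon)$ |
| $n=m$ | $\kappa>1+1/\delta$ | no infinite run stays nearby |
| $n\ge m$, one objective flattest (automatic if $m=2$) | $\kappa^->2/\delta$ | no infinite run stays nearby |

None of the three thresholds can be improved. We also show that the subsequential convergence theorem of [12] cannot be strengthened to convergence of the iterates, even for strongly convex quadratics.

The closest earlier mechanism comes from scalar optimization. Arora, Li and Panigrahi [1] show that normalized gradient descent with a fixed step oscillates across a manifold of minimizers while drifting along it. We borrow the idea of following a slow coordinate whose increments are of second order. Here the steps tend to zero and are chosen by a line search with unlimited memory. Moreover, the drift comes from differences of Hessians, so it occurs for quadratics and can be periodic. Non-convergence of scalar methods on specially constructed convex functions is shown in [2].

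Section 2 fixes the setting, and Section 3 establishes the thresholds. Section 4 studies complete runs on quadratic problems, and Section 5 concludes. Appendix A proves that the constant $2/\delta$ is optimal.

## 2 Preliminaries

We study the problem
$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,\qquad 2\le m\le n.$$
This is the problem of [12] with infinite bounds, where $F$ collects the objectives passed to the local search. We write $J_F$ for the Jacobian, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary fixed norm. Let
$$\theta(x)=\min_{\|d\|\le1}\ \max_{j}\ \nabla f_j(x)^Td. \tag{1}$$
The function $\theta$ is continuous and nonpositive. A point is *Pareto-stationary* if $\theta(x)=0$.

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 The FMOPG algorithm

Fix $\beta,\delta\in(0,1)$ and $\bar\alpha>0$, and let $\mathcal A=\{\bar\alpha\delta^i:i=0,1,\dots\}$. The choices in [12] are the $\ell_\infty$ norm, $\bar\alpha=1$, $\beta=10^{-4}$ and $\delta=1/2$.

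**Algorithm 1 (FMOPG).** The input is a finite set $X_0$ and a point $x_0\in X_0$ that is not dominated in $X_0$. While $\theta_k=\theta(x_k)<0$:

1. Take a solution $d_k$ of (1) at $x_k$.
2. Call $\alpha>0$ *accepted* if for every $w\in X_k$ there is $j$ with $f_j(x_k+\alpha d_k)\le f_j(w)+\beta\alpha\theta_k$. Let $\alpha_k$ be the largest accepted element of $\mathcal A$.
3. Set $x_{k+1}=x_k+\alpha_kd_k$ and $X_{k+1}=X_k\cup\{x_{k+1}\}$.

We call $\{x_k\}$ a *run*. A run is finite only if it lands exactly on a Pareto-stationary point. With a finite box and $\bar\alpha\le 1$, the iteration of [12] coincides with this one at all points at distance at least $1$ from the boundary.

**Assumption 1.** Each $f_j$ is $C^\infty$ and strongly convex. The set $X_0$ contains no Pareto-stationary point.

This assumption holds throughout. The Pareto-stationary points are then exactly the Pareto optimal ones, and each is the unique minimizer of a convex combination of the objectives.

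Consider the scalar Armijo conditions
$$f_j(x_k+\alpha d_k)\le f_j(x_k)+\beta\alpha\theta_k. \tag{2}$$
An accepted step satisfies (2) for some $j$, since $x_k\in X_k$. A step satisfying (2) for all $j$ is accepted, since $x_k$ is not dominated in $X_k$. By the descent lemma, it follows that on any bounded set
$$\alpha_k\ge c|\theta_k|. \tag{3}$$

We use the known convergence result in the following form.

**Lemma 1** ([12, Proposition 3 and its proof]). *Every infinite run is bounded, and all its limit points are Pareto-stationary. In particular, $\theta_k\to0$.*

### 2.2 Regular points and the curvature ratio

Let $p=(f_1-f_m,\dots,f_{m-1}-f_m)^T$.

**Definition 1.** A point $x^*$ is *regular* if $J_p(x^*)$ has rank $m-1$ and $\sum_j\lambda_j\nabla f_j(x^*)=0$ for some weights $\lambda_j>0$ with sum $1$.

The weights are unique. For $m=2$, every Pareto point other than the two individual minimizers is regular.

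At a regular point, set $T=\ker J_p(x^*)$, a space of dimension $n-m+1$. For $d\neq 0$ define
$$q_j(d)=d^T\nabla^2f_j(x^*)d,\qquad q(d)=\sum_j\lambda_jq_j(d),\qquad \kappa(d)=2(1-\beta)\frac{q(d)}{\min_jq_j(d)}.$$
Let $\kappa^-$ and $\kappa^+$ be the minimum and maximum of $\kappa(d)$ on $T\setminus\{0\}$. When they coincide we write $\kappa$.

We call $f_\ell$ *flattest* at $x^*$ if $q_\ell\le q_j$ on $T$ for all $j$. A flattest objective always exists when $n=m$.

**Definition 2.** A Pareto point $x^*$ is *stable* if, for every neighborhood $U$ of $x^*$, all runs with $X_0=\{x_0\}$ and $x_0$ close enough to $x^*$ stay in $U$. It is *repelling* if it has a neighborhood $U$ such that every infinite run, from any input, has infinitely many iterates outside $U$.

A repelling point is thus unreachable: no infinite run converges to it.

## 3 Local analysis

In this section $x^*$ is a regular point, and $o(1)$ denotes a quantity that becomes uniformly small as the neighborhood of $x^*$ shrinks.

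### 3.1 The line search near a regular point

We first show that all objectives have the same slope along the search direction.

**Lemma 2.** *If $x$ is close to $x^*$ and $\theta(x)<0$, every solution $d$ of (1) satisfies $\|d\|=1$ and $\nabla f_j(x)^Td=\theta(x)$ for all $j$. In particular, $d\in\ker J_p(x)$.*

*Proof.* By the minimax theorem, $|\theta(x)|$ is the minimum of the dual norm $\|J_F(x)^T\mu\|_*$ over $\mu$ in the unit simplex. At $x^*$ the only minimizer is $\lambda$. By compactness, every minimizer $\mu$ is positive when $x$ is close to $x^*$. In the chain
$$\theta(x)=-\|J_F(x)^T\mu\|_*\le\sum_j\mu_j\nabla f_j(x)^Td\le\max_j\nabla f_j(x)^Td=\theta(x)$$
equality holds throughout, so all slopes equal $\theta(x)$. Finally, $\|d\|=1$ by homogeneity. ∎

Next we separate the position along the Pareto set from the distance to it.

**Lemma 3.** *Near $x^*$ there are smooth coordinates $(p,y)$, with $y\in\mathbb R^{n-m+1}$, and a smooth function $\psi$ such that $h=f_m-\psi\circ p$ satisfies*
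$$|\theta|\asymp|y|,\qquad h\asymp|y|^2.$$
*For $x_k$ near $x^*$, every accepted step satisfies $\alpha\le C|\theta_k|$. For any step $\alpha=O(|\theta_k|)$,*
$$f_j(x_k+\alpha d_k)-f_j(x_k)=\alpha\theta_k+\tfrac12\alpha^2\big(q_j(d_k)+o(1)\big), \tag{4}$$
$$p(x_k+\alpha d_k)-p(x_k)=O(\alpha^2), \tag{5}$$
$$h(x_k+\alpha d_k)-h(x_k)=\alpha\theta_k+\tfrac12\alpha^2\big(q(d_k)+o(1)\big). \tag{6}$$

*Proof.* Complete $p$ to coordinates $(p,u)$ and write $f_m=G(p,u)$. On the level set $p=p(x^*)$, the function $f_m$ differs by a constant from $\sum_j\lambda_jf_j$. The latter has zero gradient and positive definite Hessian at $x^*$. Hence $\partial_uG=0$ and $\partial_u^2G\succ0$ at $x^*$.

The implicit function theorem gives a smooth $u(p)$ with $\partial_uG(p,u(p))=0$. Put $y=u-u(p)$ and $\psi(p)=G(p,u(p))$. Then $h\asymp|y|^2$ and $|\partial_uG|\asymp|y|$. By Lemma 2, $|\theta(x)|$ is the norm of the linear form $\nabla f_m(x)^T$ restricted to $\ker J_p(x)$. Therefore $|\theta|\asymp|\partial_uG|\asymp|y|$.

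Strong convexity and Lemma 2 give $f_j(x_k+\alpha d_k)\ge f_j(x_k)+\alpha\theta_k+c\alpha^2$ for every $j$. So (2) forces $\alpha\le C|\theta_k|$. Taylor's formula gives (4), and (5) follows by subtraction.

Since $\nabla h(x^*)=0$ and $J_p(x^*)$ has full rank, $\nabla\psi(p(x^*))=-(\lambda_1,\dots,\lambda_{m-1})^T$. By (5), the increment of $h$ equals that of $\sum_j\lambda_jf_j$ up to $o(\alpha^2)$. This proves (6). ∎

By (3), we have $\alpha_k\asymp|\theta_k|$ near $x^*$. Also, $d_k$ lies within $o(1)$ of $T$.

The main obstacle is that acceptance depends on the whole past of the run. The next lemma shows that this dependence disappears, up to a small error, when one objective is flattest.

**Lemma 4.** *Let $\eta>0$. Every sufficiently small neighborhood $U$ of $x^*$ has the following properties.*

*(i) If $x_k\in U$ and $\alpha$ is accepted, then $\alpha q(d_k)\le(\kappa(d_k)+\eta)|\theta_k|$.*

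*(ii) Suppose that some objective is flattest at $x^*$. Then every $\alpha>0$ with $\alpha q(d_k)\le(\kappa(d_k)-\eta)|\theta_k|$ is accepted at iteration $k$ in each of these cases:*

- *$X_0=\{x_0\}$ and $x_0,\dots,x_k\in U$;*
- *the run is infinite, it eventually stays in $U$, and $k$ is large enough.*

*Proof.* By (4), condition (2) reads $\alpha(q_j(d_k)+o(1))\le2(1-\beta)|\theta_k|$. This gives (i).

Let $f_\ell$ be flattest, so that $q_\ell(d_k)=\min_jq_j(d_k)+o(1)$. Every step taken from $U$ satisfies $\alpha_kq_\ell(d_k)\le(2(1-\beta)+o(1))|\theta_k|$. For small $U$, (4) then gives
$$f_\ell(x_{k+1})\le f_\ell(x_k)-\tfrac\beta2\alpha_k|\theta_k|. \tag{7}$$
A step $\alpha$ as in (ii) satisfies (2) with $j=\ell$. If $x_K,\dots,x_k\in U$, then by (7) it passes the acceptance test against each of these points. This settles the first case.

In the second case, let $x_k\in U$ for all $k\ge K$. By (7), $\sum_k\alpha_k^2<\infty$. Thus $p(x_k)$ converges by (5), while $y(x_k)\to0$. So $x_k$ converges to a Pareto point $\bar x$.

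No $w\in X_K$ is stationary, and $\bar x$ uniquely minimizes a convex combination of the objectives. Hence each such $w$ has an index $j$ with $f_j(\bar x)<f_j(w)$. Since $X_K$ is finite and $\alpha=O(|\theta_k|)\to0$, the test against $X_K$ is also passed for large $k$. ∎

### 3.2 Thresholds in arbitrary dimension

By (6), the step that best approaches the Pareto set is about $|\theta_k|/q(d_k)$. Lemma 4 says that FMOPG multiplies this step by a factor between roughly $\delta\kappa(d_k)$ and $\kappa(d_k)$. This leads to the first two thresholds.

**Proposition 1.** *Let $x^*$ be regular.*

*(a) If $\kappa^+<2$, then $x^*$ is stable. Every infinite run that comes close enough to $x^*$ converges R-linearly.*

*(b) If $\kappa^->2/\delta$ and some objective is flattest at $x^*$, then $x^*$ is repelling. For $m=2$, the first hypothesis implies the second.*

*Proof.* (a) In a small neighborhood $U$, Lemma 4(i), (6) and (3) give
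$$h(x_{k+1})\le h(x_k)-c\alpha_k|\theta_k|\le(1-c')h(x_k),\qquad \|x_{k+1}-x_k\|\le C\sqrt{h(x_k)}.$$
Starting from $x_K$, consecutive steps taken from $U$ therefore have total length at most $C\sqrt{h(x_K)}$. If $x_K$ is close enough to $x^*$, the run cannot leave $U$. Its steps are then bounded by a geometric sequence.

(b) Suppose that an infinite run eventually stays in a small neighborhood $U$. By Lemmas 1 and 3, $\alpha_k\to0$ and $0<h(x_k)\to0$. For large $k$, the step $\alpha_k/\delta$ belongs to $\mathcal A$ and was rejected. With $\eta$ and $U$ small, Lemma 4(ii) yields
$$\alpha_kq(d_k)>\delta(\kappa(d_k)-\eta)|\theta_k|\ge(2+c)|\theta_k|.$$
By (6), $h(x_k)$ is eventually increasing, a contradiction.

If $m=2$ and $q_1(d)=q_2(d)$, then $\kappa(d)=2(1-\beta)$. So $\kappa^->2/\delta$ implies that $q_1-q_2$ has no nontrivial zero on $T$. It is therefore definite on $T$. ∎

*Remark 1.* The classical Armijo rule imposes (2) for all $j$ near $x^*$. Since $q\le\max_jq_j$, the proof of (a) then applies at every regular point. The effects described in this paper are thus caused by the front acceptance test.

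Proposition 3 shows that the constant $2$ is optimal in every dimension. Proposition A1 shows that $2/\delta$ is the best constant valid for all dimensions and norms.

### 3.3 The case $n=m$

When $n=m$, we can use the fact that the steps lie in the discrete set $\mathcal A$. Near $x^*$, the Pareto set is the hypersurface $y=0$. The kernel of $J_p(x)$ is spanned by a Lipschitz vector field $v(x)$ with $\|v(x)\|=1$. Put $v^*=v(x^*)$.

**Definition 3.** The point $x^*$ is *nondegenerate* if the norm is $C^1$ near $v^*$ and $J_v(x^*)v^*$ is not tangent to the Pareto set at $x^*$.

For the $\ell_\infty$ norm, the first condition says that $v^*$ has a unique coordinate of largest modulus.

**Proposition 2.** *Let $n=m$ and let $x^*$ be regular.*

*(a) If $\kappa>1+1/\delta$, then $x^*$ is repelling.*

*(b) If $2<\kappa<1+1/\delta$ and $x^*$ is nondegenerate, then $x^*$ is stable. Moreover, with $X_0=\{x_0\}$:*

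- *every run started close enough to $x^*$ terminates or converges, and satisfies $|\theta_k|\le C/k$;*
- *for every small $\varepsilon>0$, there is a nonempty open set of starting points within $C\varepsilon$ of $x^*$ from which at least $c/\varepsilon$ iterations are needed to obtain $|\theta_k|\le\varepsilon$.*

*Proof.* Rescale $y$ so that $\nabla y(x^*)^Tv^*=1$, and write $y_k=y(x_k)$. The proof of Lemma 3 gives $\nabla f_m^Tv=(q(v^*)+o(1))y$. Hence $d_k=-\operatorname{sign}(y_k)v(x_k)$ and $|\theta_k|=(q(v^*)+o(1))|y_k|$.

Fix a small $\eta>0$, and put $\kappa'=\kappa-\eta$ and $\kappa''=\kappa+\eta$. In a small neighborhood $U$,
$$y_{k+1}=y_k-\operatorname{sign}(y_k)\,\alpha_k(1+e_k),\qquad |e_k|\le\eta,\qquad c_0|y_k|\le\alpha_k\le\kappa''|y_k|. \tag{8}$$
Here $c_0\in(0,1)$ does not depend on $\eta$, and $e_k\to0$ as $x_k\to x^*$. In both cases of Lemma 4(ii), we also have:
$$\text{every }\alpha\le\kappa'|y_k|\text{ is accepted.} \tag{9}$$

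(a) Choose $\eta$ with $(1-\eta)\kappa'\ge1+1/\delta$. Suppose that an infinite run eventually stays in $U$, so that $\alpha_k\to0$. For large $k$ the step $\alpha_k/\delta$ is rejected, and (9) gives $\kappa'|y_k|<\alpha_k/\delta$. By (8),
$$\kappa'|y_{k+1}|\ge(1-\eta)\kappa'\alpha_k-\kappa'|y_k|>\alpha_k.$$
So $\alpha_k$ is accepted again at iteration $k+1$. Thus $\alpha_{k+1}\ge\alpha_k$ for all large $k$, a contradiction.

(b) Choose $\eta<\delta/(1+\delta)$ so small that
$$2<\kappa'<\kappa''<1+\frac1\delta,\qquad 1+\eta-\frac1{\kappa''}\le\frac1{1+\delta},\qquad \Big(1-\frac{c_0}2\Big)\kappa''<\kappa'.$$
For $a\in\mathcal A$, let $S_a=\{|y|\le a/(1+\delta)\}$. We follow the run up to its first exit from $U$, if there is one.

*Step 1: the sets $S_a$ are invariant.* If $x_k\in S_a$, then $\alpha_k\le\kappa''a/(1+\delta)<a/\delta$, so $\alpha_k\le a$. If the step changes the sign of $y$, then
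$$|y_{k+1}|\le\alpha_k(1+\eta-1/\kappa'')\le\alpha_k/(1+\delta),$$
that is, $x_{k+1}\in S_{\alpha_k}$. Otherwise $|y_{k+1}|\le(1-c_0/2)|y_k|$.

*Step 2: the run spends at most $C/a$ iterations in $S_a\setminus S_{\delta a}$.* Suppose that a step $\alpha_k<a$ is taken from this set. Then $|y_k|<a/\kappa'$ by (9). By Step 1, either $x_{k+1}\in S_{\delta a}$, or
$$|y_{k+1}|\le(1-c_0/2)|y_k|<a/\kappa''.$$
In the second case the next step is again shorter than $a$, and the argument repeats. The run therefore enters $S_{\delta a}$ within a number of iterations bounded independently of $a$.

It remains to bound a block of consecutive steps equal to $a$. Since $1-\eta>1/(1+\delta)$, each of them changes the sign of $y$. For two consecutive ones, write $d_k=\sigma v(x_k)$ with $\sigma=\pm1$. Then
$$x_{k+2}-x_k=a\sigma\big[v(x_k)-v(x_k+a\sigma v(x_k))\big]=-a^2\big(J_v(x^*)v^*+o(1)\big).$$
Consequently,
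$$y_{k+2}-y_k=-a^2(\nu+o(1)),\qquad \nu=\nabla y(x^*)^TJ_v(x^*)v^*. \tag{10}$$
Nondegeneracy means $\nu\ne0$. Since $|y|\le a$ throughout the block, its length is at most $C/a$.

*Step 3: stability and the upper bound.* By (5) and Step 2, the iterations in $S_a\setminus S_{\delta a}$ contribute at most $Ca$ to the total variation of $p$. Only values $a\le C|y_0|$ occur. Summing over $a\in\mathcal A$, the total variation of $p$ is at most $C|y_0|$, and also $|y_k|\le C|y_0|$.

So a run started close enough to $x^*$ never leaves $U$, and it terminates or converges. If $x_k\in S_a\setminus S_{\delta a}$, then $k\le\sum_{a'\in\mathcal A,\,a'\ge a}C/a'\le C/a$. Hence $|\theta_k|\le Ca\le C/k$.

*Step 4: the lower bound.* By (9) and Step 1, $\alpha_k=a$ whenever $|y_k|/a$ lies in the interval $(1/\kappa',\,1/(1+\delta))$. This interval contains $1/2$.

Take $a$ small, and take $x_0$ within $Ca$ of $x^*$ with $y_0/a$ close to $1/2$. By (8), $|y_1|/a$ is also close to $1/2$. By (10), $|y_k|/a$ stays in the interval for at least $c/a$ iterations. During these iterations $|\theta_k|\ge c_1a$ for a constant $c_1>0$. It suffices to choose the smallest $a\in\mathcal A$ with $c_1a>\varepsilon$. ∎

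*Remark 2.* All three regimes can occur in one elementary problem. Use the parameters of [12], and let $f_1=|x|^2$ and $f_2=2|x-b|^2$ on $\mathbb R^2$, with $b=(2,1)^T$. At the Pareto point $\tau b$, with $0<\tau<1$, we have $\kappa=4(1-\beta)/(2-\tau)$.

The level sets of $p$ are circles centered at $2b$, and the second coordinate of $v$ is locally constant. So $J_v(x^*)v^*$ is a nonzero multiple of $(1,0)^T$, and the point is nondegenerate. Convergence is linear for $\tau<2\beta$, the local complexity is $\Theta(1/\varepsilon)$ for $2\beta<\tau<(2+4\beta)/3$, and the points with larger $\tau$ are repelling.

## 4 Global behavior on quadratic problems

We now follow complete runs. In this section the set $X_0$ is arbitrary, subject to Assumption 1.

### 4.1 Two objectives: collapse to one end of the front

Write $x=(s,u)\in\mathbb R\times\mathbb R^r$ with $r=n-1$. For $\gamma>1$ and a positive definite quadratic form $E$, let
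$$f_1=\tfrac12s^2+E(u),\qquad f_2=\gamma\big(\tfrac12(s-1)^2+E(u)\big). \tag{11}$$
The Pareto set is $[0,1]\times\{0\}$. At $(\tau,0)$, with $0<\tau<1$, the objective $f_1$ is flattest and
$$q=\rho(\tau)q_1,\qquad \kappa=2(1-\beta)\rho(\tau),\qquad \rho(\tau)=\frac{\gamma}{\gamma-(\gamma-1)\tau}.$$

Take a norm of the form $\max\{|s|,\|u\|'\}$, and let $N$ be the dual norm of $\nabla E(u)$. In (1), the component $d_u$ is a unit steepest descent direction for $E$. The component $d_s\in[-1,1]$ minimizes
$$\max\{sd_s-N,\ \gamma((s-1)d_s-N)\}. \tag{12}$$
Near $(\tau,0)$ the two terms are equal by Lemma 2, which gives $\theta=-\rho(s)N$.

**Proposition 3.** *Let $E(u)=|u|^2/2$ and $\delta=1/2$, and use the $\ell_\infty$ norm. For every $n\ge2$ and almost every $x_0\in\mathbb R^n$, the run is infinite and converges to a point $(\tau,0)$ with*
$$0\le\tau\le\frac{\beta\gamma}{\gamma-1}.$$

*Proof.* The doubling map of the torus $\mathbb R^r/\mathbb Z^r$ is ergodic. Hence, for almost every $u_0$, the sequence $2^iu_0/\bar\alpha$ modulo $\mathbb Z^r$ accumulates at $(1/2,\dots,1/2)$. Fix such a $u_0$. No coordinate of $u_0/\bar\alpha$ is then a dyadic rational.

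When $u$ has no zero coordinate, $d_u=-\operatorname{sign}(u)$. By induction, no $u_k$ has a zero coordinate, and
$$u_k-u_0\in a\mathbb Z^r\quad\text{whenever }a\in\mathcal A\text{ and }a\le\min_{i<k}\alpha_i. \tag{13}$$
The run is therefore infinite. By Lemma 1, $u_k\to0$, so $\alpha_k=\|u_{k+1}-u_k\|_\infty\to0$.

If $s>0$, every minimizer of (12) is negative. Thus $s_{k+1}<s_k$ when $s_k>0$, and $s_{k+1}\le\alpha_k$ otherwise. It follows that $\limsup s_k\le\max\{\liminf s_k,0\}$. All limit points of $s_k$ lie in $[0,1]$, so $s_k$ converges to some $\tau\in[0,1]$. Suppose that $\tau>\beta\gamma/(\gamma-1)$.

*Case $\tau<1$.* Then $\kappa>2$ at $(\tau,0)$. We have $q(d_k)\to\rho(\tau)r$ and $|\theta_k|=\rho(s_k)\|u_k\|_1$. By Lemma 4(ii), there are $\kappa'>2$ and $K$ such that every $\alpha\le\kappa'\|u_k\|_1/r$ is accepted for $k\ge K$.

Choose $a\in\mathcal A$ with $a\le\min_{i<K}\alpha_i$ such that every coordinate of $u_0/a$ is at distance at least $1/\kappa'$ from $\mathbb Z$. If $k\ge K$ and all earlier steps are at least $a$, then (13) gives $\|u_k\|_1\ge ra/\kappa'$. So $a$ is accepted. By induction $\alpha_k\ge a$ for all $k$, a contradiction.

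*Case $\tau=1$.* The sequence $s_k$ is eventually strictly decreasing, so eventually $s_k>1$ and $d_s=-1$. Then
$$f_1(x_k+\alpha d_k)\le f_1(x_k)-\alpha+n\alpha^2/2.$$
In particular, $f_1(x_k)$ decreases from some index $K$ on. Fix $a\in\mathcal A$ with $a\le1/n$ and $\gamma na^2/2<\min_{w\in X_K}f_2(w)$.

Since $\theta_k\to0$, for large $k$ the step $a$ passes the test against $x_K,\dots,x_k$ through $f_1$. It passes against $X_K$ through $f_2$, because $f_2(x_k+ad_k)\to\gamma na^2/2$. This again contradicts $\alpha_k\to0$. ∎

*Remark 3.* For $\gamma=1$, a run with $0<s_0<1$ keeps $s_k=s_0$. For $\gamma=2$ and $\beta=10^{-4}$, almost every run ends in $[0,\,2\cdot10^{-4}]\times\{0\}$. This statement is asymptotic, and the drift can be very slow.

No point of this example with $\kappa>2$ is stable. So the constant in Proposition 1(a) is optimal, and nondegeneracy cannot be dropped from Proposition 2(b).

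### 4.2 Three objectives: a limit cycle

With three objectives, the role of flattest objective can pass from one to the next along a closed curve. Write $x=(z,u)\in\mathbb C\times\mathbb R=\mathbb R^3$. Put $P(x)=z(u+\mathrm i)$ and $\omega_j=\frac{19}{20}e^{2\pi\mathrm ij/3}$, and define
$$f_j(x)=\tfrac12|z|^2+\tfrac12\big(u-\tfrac45\big)^2+\operatorname{Re}\big(\bar\omega_jP(x)\big),\qquad j=1,2,3. \tag{14}$$
These quadratics have Hessian forms $q_j(d)=|d_z|^2+d_u^2+2d_u\operatorname{Re}(\bar\omega_jd_z)\ge|d|^2/20$, so they are strongly convex. Let $\Gamma$ be the circle $\{|z|^2=2/5,\ u=1\}$.

**Proposition 4.** *Let $\beta\le1/50$ and $\delta\ge1/2$, and use any norm.*

*(a) There is a neighborhood $\mathcal N$ of $\Gamma$ such that, for all small $\bar\alpha$ and almost every $x_0\in\mathcal N$, the run on (14) is infinite and its set of limit points is exactly $\Gamma$.*

*(b) Let $\tilde F$ satisfy Assumption 1 and be sufficiently $C^2$-close to (14) on a fixed neighborhood of $\mathcal N$. Then, for all small $\bar\alpha$, almost every run on $\tilde F$ started near $\Gamma$ is infinite and does not converge.*

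*Proof.* The map $p$ is an invertible real-linear function of $P$. Its Jacobian has rank $2$, and its kernel is spanned by $V(x)=(-z/(u+\mathrm i),\,1)$.

*Step 1: the points of $\Gamma$ are repelling.* Let $\mu=\sum_j\lambda_j\omega_j$, where $\sum_j\lambda_j=1$. The gradient of $\sum_j\lambda_jf_j$ is
$$\big(z+\mu(u-\mathrm i),\ \ u-\tfrac45+\operatorname{Re}(\bar\mu z)\big).$$
On $\Gamma$ it vanishes for $\mu=-z/(1-\mathrm i)$. The modulus $|\mu|=1/\sqrt5$ is less than the inradius $19/40$ of the triangle with vertices $\omega_j$. So the weights are positive and the point is regular.

On $\Gamma$ we have $|V_z|=1/\sqrt5$ and $q_j(V)=6/5+2\operatorname{Re}(\bar\omega_jV_z)$. The number $\bar\mu V_z=|z|^2/(2\mathrm i)$ is imaginary, so $q(V)=6/5$. Some $\omega_j$ makes an angle of at least $2\pi/3$ with $V_z$. Hence
$$\min_jq_j(V)\le\frac65-\frac{19}{20\sqrt5}<0.78,\qquad \kappa>\frac{2\cdot0.98\cdot1.2}{0.78}>3\ge1+\frac1\delta.$$
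By continuity and Proposition 2(a), all Pareto points near $\Gamma$ are repelling. By compactness, the conclusion of Lemma 2 holds on a neighborhood of $\Gamma$. There, $x_{k+1}=x_k+t_kV(x_k)$ with $|t_k|=\alpha_k/\|V(x_k)\|$.

*Step 2: coordinates.* The function $\Lambda(u)=(u-4/5)(u^2+1)^2/u$ satisfies $\Lambda(1)=4/5$ and $\Lambda'(1)>0$. Near $\Gamma$, put
$$\xi=\Lambda^{-1}(|P|^2)-1,\qquad y=u-1-\xi.$$
Then $(\xi,y,\arg P)$ are coordinates, and $\Gamma=\{\xi=y=0\}$. The common slope
$$\nabla f_j^TV=\frac{u}{(u^2+1)^2}\big(\Lambda(u)-|P|^2\big)$$
has the sign of $y$, so $t_k$ has the opposite sign. Direct multiplication gives
$$P(x+tV(x))=P(x)\Big(1-\frac{t^2}{(u+\mathrm i)^2}\Big). \tag{15}$$
The real part of $(u+\mathrm i)^{-2}$ is $(u^2-1)/(u^2+1)^2$, and $u-1=\xi+y$. Taking moduli in (15), we get
$$\xi(x+tV)=\xi-b(x)(\xi+y)t^2+O(t^4),\qquad y(x+tV)=y+t+O(t^2), \tag{16}$$
where $b$ is continuous and positive.

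*Step 3: a trapping region.* Let $\mathcal N=\{|\xi|\le2r_0,\ |y|\le r_0\}$, with $r_0$ so small that Steps 1 and 2 apply on a neighborhood of $\mathcal N$. We have $\nabla\xi^TV=0$ and $\nabla y^TV>0$. Moreover,
$$\xi\,V^T\nabla^2\xi\,V<0\ \text{ on the faces }|\xi|=2r_0,\qquad y\,\nabla f_3^TV>0\ \text{ on the faces }|y|=r_0. \tag{17}$$
These inequalities also hold near the faces. Hence a sufficiently short step taken near a face does not increase the corresponding quantity $|\xi|$ or $|y|$. A sufficiently short step taken elsewhere cannot reach that face. Since $\alpha_k\le\bar\alpha$, no run leaves $\mathcal N$ when $\bar\alpha$ is small.

*Step 4: almost every run is infinite.* The field $v=V/\|V\|$ is Lipschitz on $\mathcal N$. For small $\bar\alpha$, each map $x\mapsto x\pm\alpha v(x)$ with $\alpha\in\mathcal A$ has a Lipschitz inverse on its image. Preimages of null sets under these maps are therefore null. There are countably many finite compositions of them, and the Pareto set is a surface in $\mathcal N$. So the starting points of finite runs form a null set.

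By Lemma 1 and Step 1, no infinite run in $\mathcal N$ converges.

*Step 5: the limit set.* Along an infinite run $\theta_k\to0$, so $y_k\to0$ and $t_k\to0$. If $\sum_kt_k^2$ were finite, $P(x_k)$ would converge by (15), and then so would $x_k$. Therefore $\sum_kt_k^2=\infty$. By (16),
$$\xi_{k+1}=\big(1-b(x_k)t_k^2\big)\xi_k+o(t_k^2),$$
which now implies $\xi_k\to0$. By (15), $\arg P(x_k)$ increases at each iteration by $(1/2+o(1))t_k^2$. These increments tend to zero and have infinite sum. So every point of $\Gamma$ is a limit point, which proves (a).

*Step 6: perturbations.* For (14) we have $P=\frac{2}{3|\omega_1|^2}\sum_j\omega_jf_j$. Define $P$ from $\tilde F$ by this formula, and define $\xi$, $y$ and $\mathcal N$ from $P$ as above. Let $V$ span $\ker J_P$, with last component $1$. The identity $\nabla\xi^TV=0$ remains exact.

Steps 3 and 4 otherwise use only the following facts:

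- $J_p$ has full rank, and all dual minimizers in Lemma 2 are positive;
- $\kappa>3$ at the Pareto points in $\mathcal N$;
- $\nabla y^TV>0$, and (17) holds.

These are open conditions on compact sets, involving derivatives of order at most two. They persist for $\tilde F$, which proves (b). ∎

*Remark 4.* Requiring $\bar\alpha$ to be small is only a choice of units. Running FMOPG on $F(x/R)$ with $\bar\alpha=1$ is equivalent to running it on $F$ with $\bar\alpha=1/R$. The example thus applies with exactly the parameters of [12], on any sufficiently large box.

## 5 Conclusions

We studied which Pareto points the local search of NSMA can converge to. Because the flattest objective sets the step length, the method overshoots the Pareto set. As the curvature ratio grows, linear convergence is lost first, and then the point becomes unreachable. The thresholds are $2$ and $1+1/\delta$ when $n=m$, and $2$ and $2/\delta$ uniformly over dimensions and norms. The same mechanism can concentrate almost all runs at one end of the front, or make them circulate forever.

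Our results concern FMOPG run to the limit, whereas NSMA stops it at a positive tolerance. They do not cover the threshold values themselves. For $n>m$, they also leave open the points that satisfy neither hypothesis of Proposition 1. Propositions 2(a) and A1 together show that the curvature ratio alone cannot decide the intermediate range across dimensions and norms.

## Appendix A. Optimality of the constant $2/\delta$

We construct a run on which FMOPG acts as greedy coordinate descent, with a relaxation factor close to $2$ at every iteration.

**Proposition A1.** *For every $\kappa\in(2,2/\delta)$ there are a dimension, a norm and a problem of the form (11) with a regular point that has $\kappa^-=\kappa^+=\kappa$ and is not repelling.*

*Proof.* Use the norm $\max\{|s|,\|u\|_1\}$. Choose $r\ge2$ so large that $\zeta=\delta^{2/r}$ satisfies $1+\zeta>\delta\kappa$. With subscripts denoting coordinates and $u_{r+1}=u_1/\delta$, let
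$$E_0(u)=\frac12\sum_{i=1}^r\zeta^i(u_i-u_{i+1})^2,\qquad E(u)=E_0(u)+\frac\epsilon2|u|^2.$$

For $1\le i\le r+1$, put $u^i=(\delta,\dots,\delta,1,\dots,1)^T/(1-\delta)$, where the first $i-1$ entries of the numerator equal $\delta$. Then $u^{i+1}=u^i-\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector, and $u^{r+1}=\delta u^1$. Direct computation gives
$$\nabla E_0(u^1)=\mathbf e_1-\delta \mathbf e_r,\qquad \nabla E_0(u^i)=\zeta^{i-1}(\mathbf e_i-\mathbf e_{i-1})\quad(2\le i\le r),$$
and $\partial_i^2E_0=\zeta^{i-1}(1+\zeta)$ for $1\le i\le r$.

For small $\epsilon>0$, the $i$-th coordinate of $\nabla E(u^i)$ is therefore positive and strictly largest in modulus. Moreover,
$$t_i=\frac{\partial_i^2E}{\partial_iE(u^i)}\in(\delta\kappa,\kappa),$$
because $t_i\to1+\zeta$ as $\epsilon\to0$.

Choose $\gamma$ and $\tau$ with $2(1-\beta)\rho(\tau)=\kappa$, and let $U$ be any small neighborhood of $(\tau,0)$. Consider a run with $X_0=\{x_0\}$ that has stayed in $U$ and is now at $(s,au^i)$, with $a\in\mathcal A$ and $i\le r$. Then $d_u=-\mathbf e_i$ and $aq(d)/|\theta|=t_i+o(1)$. By Lemma 4, the step $a$ is accepted and every step of size at least $a/\delta$ is rejected. The next iterate thus has $u=au^{i+1}$.

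Starting from $(\tau,au^1)$, the run takes $r$ steps of size $a$, then $r$ steps of size $\delta a$, and so on, as long as it stays in $U$. These steps have total length $ra/(1-\delta)$. For small $a$, the run is therefore infinite and never leaves $U$. ∎
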